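# Elo with a Fixed Step Size: Extreme Ratings, Convergence, and Optimal Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Elo system is a standard method for learning a ranking online from pairwise comparisons. It is deployed with a fixed step size, without projection, and on very large populations. Existing analyses of its convergence and accuracy give up at least one of these features. In this paper, we analyze the unmodified algorithm on $n$ uniformly matched players, for *any* fixed step size $\eta\le 1/4$ and any win probabilities bounded away from $0$ and $1$. We show that the largest rating is $\log\log n+O(1)$ with high probability, however late it is observed. We prove that the ratings approach equilibrium exponentially fast, at a rate per game played by each player that does not depend on $n$. These results settle, in this model, questions left open by Olesker-Taylor and Zanetti and by Cortez and Tossounian. Finally, although a fixed step size biases the ratings, we show that the bias *preserves order* under strong stochastic transitivity. As a consequence, after $T$ games the time-averaged ratings rank the players at the minimax resolution $\sqrt{n\log n/T}$, without tuning. The analysis rests on a load-balancing potential that controls logarithmically many exponential moments at once.

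## 1 Introduction

The Elo system is used to rank chess players, sports teams and, more recently, learning agents and language models. It is stochastic gradient descent (SGD) on the Bradley–Terry log-likelihood. Its appeal is that it stores one number per player, and each game changes only two of these numbers.

The standard probabilistic setting is as follows (Aldous, 2017). There are $n$ players, and in each step a uniformly random pair plays a game with a random outcome. The loser then transfers rating points to the winner, in an amount proportional to a step size $\eta$.

Two recent works give quantitative guarantees for this process. Olesker-Taylor and Zanetti (2024) bound the mean squared error of the time-averaged ratings. Their analysis adds a projection onto a box, and their bound vanishes only if $\eta\to0$. They leave open how large the ratings become without the projection, a question they study by simulation. Cortez and Tossounian (2024) prove exponential convergence to equilibrium without projection. Their rate depends on $n$, and they ask whether it can be made uniform after rescaling time.

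Both questions come from the same difficulty. The loss flattens exponentially as two ratings move apart, and with a fixed step size, a large population always contains players on long winning streaks.

**Our Contribution.** We analyze Elo with $\eta$ fixed and $n$ large, and obtain three results.

First, the largest rating is $\log\log n+O(1)$. Ratings therefore leave every fixed box as the population grows, but extremely slowly.

Second, the squared Wasserstein distance to equilibrium after $t$ games, per player, is $O(e^{-ct/n})$, with constants independent of $n$.

Third, the ranking given by the time-averaged ratings is minimax optimal. This does not follow from an estimation bound, since the bias of the ratings does not decay with time. We show instead that the difference between two equilibrium mean ratings is proportional, up to constants, to the difference between the players' true win rates. This holds in every strongly stochastically transitive model with win probabilities bounded away from $0$ and $1$, so Elo's logistic link may be misspecified.

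**Related Work.** Aldous (2017) established convergence to a unique stationary distribution. Besides the two works above, which we discuss in Appendix A, Zanetti (2026) treats evolving skills, and Shah (2022) studies the highest rating reachable through rigged games. A recent preprint (arXiv:2612.36369) gives population-uniform moment bounds under rating-based matching. The optimal ranking resolution is known to be attained by counting wins (Shah and Wainwright, 2018), and by spectral and likelihood methods in the Bradley–Terry model (Chen et al., 2019). Our result is that Elo itself attains it.

The proofs use several existing techniques. Nadiradze et al. (2021) treat SGD with random pairwise interactions as a dynamic load-balancing process, and bound a quadratic potential uniformly in time. We prove a bound of this type for exponential potentials, starting from the hyperbolic cosine potential of Peres, Talwar and Wieder (2015). The binomial recursion between moments resembles the one used for the Boltzmann equation by Bobylev (1997). Weighting a distance by a Lyapunov function follows Hairer and Mattingly (2011). The use of the Poisson equation for time averages and perturbations is classical (Glynn and Meyn, 1996).

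## 2 Preliminaries

**The Comparison Model.** Fix $p\in(0,1/2)$. Player $i$ beats player $j$ with probability $p_{ij}=1-p_{ji}\in[p,1-p]$. Games are independent, and each is played by a uniformly random pair of distinct players. Time counts games, so a given player takes part in a step with probability $2/n$.

**Ranking.** The *win rate* of player $i$ is $\tau_i=\frac1{n-1}\sum_{l\ne i}p_{il}$. We say that $i$ *dominates* $j$ if $p_{ij}\ge1/2$ and $p_{il}\ge p_{jl}$ for all $l\notin\{i,j\}$. Under strong stochastic transitivity, the players are ordered so that each dominates all later ones.

Let $\sigma(z)=1/(1+e^{-z})$. The Bradley–Terry model $p_{ij}=\sigma(\rho_i-\rho_j)$ is one example. For bounded skills $\rho$, the gap $\tau_i-\tau_j$ is within constant factors of $\rho_i-\rho_j$.

**Conventions.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $b_{ij}=e_i-e_j$ and $\mathcal Z=\{x\in\mathbb R^n:\sum_ix_i=0\}$. The positive constants $c,C$ may change from line to line. They depend only on $p$ and $\eta$, and on the parameters $a$ and $R$ where these appear. Throughout, $n$ exceeds a constant depending on the same quantities.

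## 3 The Elo Algorithm

We study the following procedure, with a fixed $\eta\in(0,1/4]$.

> **Algorithm 1.** Start from $X_0\in\mathcal Z$, by default $X_0=0$. For $t=0,1,\dots$:
> 1. Sample a pair $\{i,j\}$ uniformly at random.
> 2. Let $S=1$ if $i$ wins, and $S=0$ otherwise.
> 3. Set $X_{t+1}=X_t+\eta\big(S-\sigma(X_t^i-X_t^j)\big)b_{ij}$.

The time-averaged ratings are $\bar X_T=\frac1T\sum_{t=0}^{T-1}X_t$.

**The Load-Balancing View.** The sum of the ratings is conserved, and a game between distant ratings brings them closer in expectation. Ratings thus behave like loads under noisy pairwise balancing.

The noise is asymmetric for a player with a high rating $x$. A loss multiplies $e^x$ by about $e^{-\eta}$, whereas a win against a typical opponent only adds a constant to $e^x$. The longest current winning streak has length of order $\log n$, which suggests a largest rating of about $\log\log n$.

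## 4 The Convergence of Elo

Our first result locates the extreme ratings up to an additive constant.

**Theorem 4.1.** *Let $X_0=0$. For all $t\ge0$ and $s\ge0$,*
$$\Pr\big[\|X_t\|_\infty>\log\log n+C+s\big]\le n^{-s/4}.$$
*For every $t\ge n\log n$, with probability at least $1-1/n$,*
$$\max_iX_t^i\ge\log\log n-C\qquad\text{and}\qquad\min_iX_t^i\le-\log\log n+C.$$

The second gives the rate of convergence in the 2-Wasserstein distance $\mathcal W_2$.

**Theorem 4.2.** *The chain has a unique stationary distribution $\pi$ on $\mathcal Z$. For every $X_0=x\in\mathcal Z$ and $t\ge0$,*
$$\frac1n\,\mathcal W_2^2\big(\mathrm{Law}(X_t),\pi\big)\le C\Big(\frac1n\sum_ie^{8|x_i|}\Big)e^{-ct/n}.$$

The third concerns ranking. Let $\mu$ be the mean of $\pi$.

**Theorem 4.3.**

1. *If $i$ dominates $j$, then $c(\tau_i-\tau_j)\le\mu_i-\mu_j\le C(\tau_i-\tau_j)$.*
2. *Fix $a\ge2$. Let $X_0=0$ and $n\log n\,(\log\log n)^2\le T\le n^a$. With probability at least $1-n^{-a}$,*
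$$\|\bar X_T-\mu\|_\infty\le C\sqrt{n\log n/T}.$$

*On this event, $\bar X_T^i>\bar X_T^j$ for all pairs such that $i$ dominates $j$ and $\tau_i-\tau_j\ge C'\sqrt{n\log n/T}$, for a constant $C'$.*

**Discussion.** Theorem 4.1 determines when a cap on the ratings matters. Any cap independent of $n$ is exceeded within $\lceil n\log n\rceil$ games, with high probability. By a union bound, a cap of $\log\log n+O(a)$ is not reached during $n^a$ games. The time scale in Theorem 4.2 is the natural one, since $t$ games move at most $2t$ ratings.

The resolution in Theorem 4.3 is optimal up to a constant, by the following standard argument. Let a uniformly random player beat every other player with probability $\frac12+\delta$, and let all remaining games be fair. This is a Bradley–Terry model, in which the best player leads by at least $\delta$ in win rate. The relative entropy of $T$ games with respect to fair games is at most $T\cdot\frac2n\cdot4\delta^2$. Take $\delta=\frac14\sqrt{n\log n/T}$. By Fano's inequality, every method then misidentifies the best player with probability at least $\frac12-o(1)$.

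**Proof Overview.** The main step is a drift bound for a potential built from the empirical moments $M_k=\frac1n\sum_ie^{k|x_i|}$. For large $k$, a single moment does not suffice, because games between two highly rated players increase it. We show that this increase is bounded by products of *lower* moments. After a suitable normalization, the largest moment therefore always drifts downward. Summing powers of the normalized moments, up to order $\Theta(\log n)$, gives a potential whose expectation is bounded uniformly in time.

Next, we follow an infinitesimal perturbation of the ratings. It evolves by pairwise averaging, which is slow at players with extreme ratings. Such players soon return to the bulk, and a norm weighted by $e^{|x_i|}$ turns this fact into a contraction.

Finally, the contraction bounds the influence of each game on a player's long-run average. A player's own wins have a large positive influence, while other games have little. This gives both parts of Theorem 4.3. The full proofs are in Appendix B.

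## 5 Conclusions and Future Work

We showed that Elo with a fixed step size is stable, converges at a population-independent rate, and ranks optimally after time averaging. Our results concern uniform matchmaking and win/loss outcomes, and we have not optimized the constants. The order-preservation argument uses the symmetry of the schedule. A natural next question is which non-uniform schedules share this property.

## Appendix A: Comparison with Previous Analyses

### A.1 Comparison with Projected Elo

Olesker-Taylor and Zanetti (2024) assume the Bradley–Terry model and project the ratings onto $[-M,M]^n\cap\mathcal Z$. Under uniform matchmaking and after a burn-in, their Theorem 2.5 gives
$$\tfrac1n\|\bar X_T-\rho\|^2=O\big(e^{4M}(\eta+n\log^2n/T)\big).$$
For fixed $\eta$, this bound does not tend to zero. Theorem 4.3 is entrywise, needs neither projection nor burn-in, and resolves gaps far smaller than $\eta$. Their result covers general comparison graphs, which ours does not.

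### A.2 Comparison with Unprojected Elo

Cortez and Tossounian (2024) use a Lyapunov function of the Euclidean norm of the ratings, which yields an exponential rate depending on $n$. They also prove $\frac1n\mathbb E_\pi\|X-\rho\|_1=O(\sqrt\eta)$ for small $\eta$. They allow general links and scores, but require a well-specified model. Theorem 4.2 gives the uniform rate for the logistic link, and allows intransitive win probabilities.

## Appendix B: The Complete Analysis

### B.1 Notation and Technical Lemmas on Load Balancing

For a state $x$, let
$$W_i=e^{|x_i|},\qquad M_k=\frac1n\sum_iW_i^k.$$
Set $\kappa=e^\eta-1<0.285$ and $\gamma=p(1-e^{-\eta})$. A prime denotes a value after one game, and $\Delta F=F'-F$. Expectations of increments are conditional on the present state. We often use that the average of nonnegative numbers over $j\ne i$ is at most twice their average over all $j$.

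We need two standard inequalities.

- **McDiarmid (1989).** If a function $f$ of $m$ independent variables changes by at most $b$ when one variable changes, then $\Pr[f\le\mathbb Ef-y]\le e^{-2y^2/(mb^2)}$.
- **Freedman (1975).** Let $N$ be a martingale started at $0$, with increments bounded by $b$ in absolute value. The probability that $|N_T|>\sqrt{2Vy}+by$ while the conditional variances sum to at most $V$ is at most $2e^{-y}$.

**Lemma B.1.** *For every integer $k\ge1$,*
$$\mathbb E\big[(W_i')^k\mid i\text{ plays }j\big]\le(1-\gamma)\big(W_i+\kappa\min(W_i,W_j)\big)^k+2^k.$$
*In particular,*
$$\mathbb E\Delta W_i\le\tfrac2n(-\gamma W_i+3M_1).\tag{1}$$

*Proof.* If $|x_i|<\eta$, then $W_i'\le e^{2\eta}\le2$. Suppose that $x_i\ge\eta$. Then
$$x_i'=x_i-\eta(1-S)+\eta\sigma(x_j-x_i)\ge0.$$
We have $e^{\eta s}\le1+\kappa s$ on $[0,1]$, and $\sigma(x_j-x_i)\le\min(1,W_j/W_i)$. Hence
$$W_i'\le e^{-\eta(1-S)}\big(W_i+\kappa\min(W_i,W_j)\big).$$
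Since $S=0$ with probability at least $p$, we get $\mathbb Ee^{-\eta k(1-S)}\le1-\gamma$. The case $x_i\le-\eta$ is symmetric. For (1), take $k=1$, average over $j$, and use $M_1\ge1$. ∎

**Lemma B.2.** *There are constants $\alpha\in(0,1/2]$ and $\gamma_0>0$ such that $\Gamma=\frac1n\sum_i\cosh(\alpha x_i)$ satisfies $\mathbb E\Delta\Gamma\le-\frac{\gamma_0}n(\Gamma-2)$ on $\mathcal Z$.*

*Proof.* Write $z_i=\alpha x_i$, $f_i=\sinh z_i$ and $g_{ij}=\cosh z_i+\cosh z_j$. For $|s|\le1$ we have $\cosh(z+s)\le\cosh z+s\sinh z+s^2\cosh z$. Therefore
$$n\,\mathbb E[\Delta\Gamma\mid i,j]\le\alpha\eta\big(p_{ij}-\sigma(x_i-x_j)\big)(f_i-f_j)+\alpha^2\eta^2g_{ij}.$$

Define $K_0$ by $\sigma(-K_0)=p/2$, and assume $x_i\ge x_j$. If $x_i-x_j\ge K_0$, then $p_{ij}-\sigma(x_i-x_j)\le-p/2$. Otherwise this difference is at most $1/2$, and
$$f_i-f_j=g_{ij}\tanh\tfrac{z_i-z_j}2\le\alpha K_0g_{ij}.$$
In both cases,
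$$n\,\mathbb E[\Delta\Gamma\mid i,j]\le-\tfrac{\alpha\eta p}2|f_i-f_j|+\alpha^2\eta(K_0+1)g_{ij}.\tag{2}$$

Let $m$ be a median of the $z_i$. We claim that $\sum_i|f_i-\sinh m|\ge\frac n2|\sinh m|$. By symmetry, it suffices to treat $m>0$. For $y\le m$,
$$\sinh m-\sinh y\ge(m-y)\frac{\sinh m}{2m}.$$
This is immediate on $[-m,0]$. On $[0,m]$ and $(-\infty,-m]$, it follows because $\sinh(y)/y$ increases with $|y|$. Since $\sum_iz_i=0$, we have $\sum_{z_i\le m}(m-z_i)\ge nm$, which proves the claim.

A median minimizes the sum of absolute deviations. Thus, for every $j$,
$$\sum_i|f_i|\le3\sum_i|f_i-\sinh m|\le3\sum_i|f_i-f_j|.$$
As $|\sinh z|\ge\cosh z-1$, averaging (2) over pairs gives
$$n\,\mathbb E\Delta\Gamma\le-\tfrac{\alpha\eta p}6(\Gamma-1)+2\alpha^2\eta(K_0+1)\Gamma.$$
Take $\alpha=p/(24(K_0+1))$ and $\gamma_0=\alpha\eta p/12$. ∎

### B.2 Bounding the Potential

Let $\varepsilon\in(0,1)$ be a constant, fixed below. For a power of two $r$, define
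$$G_0=\big(4\varepsilon^{-3/2}\Gamma\big)^{1/\alpha},\qquad G_k=\frac{(M_k/\varepsilon)^{1/k}}k,\qquad\Psi_r=\sum_{k\in\{0,1,2,4,\dots,r\}}G_k^r.$$
The following properties follow from the definitions and the power mean inequality.

- **(P1)** $\Psi_r$ is convex, $\Psi_r(0)\le C^r$, and $\Psi_4\le CM_4$.
- **(P2)** $M_k\le(k\Psi_r^{1/r})^k$ for powers of two $k\le r$, and $e^{\|x\|_\infty}\le n^{1/r}r\,\Psi_r^{1/r}$.
- **(P3)** If $\|x-y\|_\infty\le\eta$, then $\Psi_r(y)\le2^r\Psi_r(x)$.

**Lemma B.3.** *There are constants $\varepsilon,c_*\in(0,1)$ and $G_*\ge2$ such that, for every power of two $r\le\frac12\log n$ and every state in $\mathcal Z$,*
$$\mathbb E\Delta\Psi_r\le-\frac{c_*}n\big(\Psi_r-G_*^r\big).$$

*Proof.* Let $G=\max(G_*,G_0,G_1,G_2,G_4,\dots,G_r)$ at the present state. We keep this number fixed during the step. Define
$$u_0=(G_0/G)^\alpha,\quad s_0=r/\alpha,\qquad u_k=\frac{M_k}{\varepsilon(kG)^k},\quad s_k=r/k\quad(k\ge1).$$
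Then $\Psi_r=G^r\sum_ku_k^{s_k}$ both before and after the step. Before the step, every $u_k\le1$.

*Step 1: the drift of each moment.* Let $k\ge2$ be a power of two with $k\le r$, and let $1\le l\le k/2$. Hölder's inequality gives
$$M_{k-l}\le M_k^{1-2l/k}M_{k/2}^{2l/k}\le\varepsilon\,2^{-l}(kG)^{k-l}.$$
If $l'\in[l,2l)$ is a power of two, then $M_l\le M_{l'}^{l/l'}\le\sqrt\varepsilon\,(2lG)^l$. Using $\binom kl\le(ek/l)^l$, we obtain
$$\binom klM_{k-l}M_l\le\varepsilon^{3/2}e^l(kG)^k.\tag{3}$$
By the symmetry between $l$ and $k-l$, inequality (3) holds for all $1\le l<k$.

Now expand the power in Lemma B.1 and average over pairs. For $1\le l<k$, the term of order $l$ is at most $2\kappa^l\binom klM_{k-l}M_l$. For $l=k$, we use $\min(W_i,W_j)^k\le W_i^{k-1}W_j$ and then (3) with $l=1$. Since $e\kappa<0.775$, the terms with $l\ge1$ sum to at most
$$2\varepsilon^{3/2}(kG)^k\sum_{l\ge1}(e\kappa)^l\le7\varepsilon^{3/2}(kG)^k.$$

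For $k=1$, we use $\min(W_i,W_j)\le W_i^{1-\alpha}W_j^\alpha$ and $M_\alpha\le2\Gamma\le\varepsilon^{3/2}G^\alpha/2$. The average of the minimum is then at most $2M_1^{1-\alpha}M_\alpha\le\varepsilon^{3/2}G$.

Thus, for every $k\ge1$ in the index set,
$$\mathbb E\Delta u_k\le\frac2n\Big(-\gamma u_k+7\sqrt\varepsilon+\frac2{\varepsilon G_*}\Big).$$
Lemma B.2 gives $\mathbb E\Delta u_0\le-\frac{\gamma_0}n(u_0-8\varepsilon^{-3/2}G_*^{-\alpha})$. Let $\gamma_1=\min(\gamma,\gamma_0)$. Choosing first $\varepsilon$ small and then $G_*$ large, we obtain for all indices $k$
$$\mathbb E\Delta u_k\le\frac{\gamma_1}n\Big(\frac1{16}-u_k\Big).\tag{4}$$

*Step 2: second-order terms.* The term $k=r$ is linear in $u_r$, so it has no second-order correction. For the other terms, we use $\max_iW_i\le n^{1/r}rG$.

Let $1\le k\le r/2$. A game changes $W_i^k$ by at most $e^{k/4}W_i^k$ for each of its two players. Since $(r/k)^k\le e^{r/e}$ and $r\le\frac12\log n$,
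$$|\Delta u_k|\le\frac2\varepsilon e^{r/8+r/e}n^{-1/2}\le Cn^{-1/4},\qquad\mathbb E|\Delta u_k|\le\frac2ne^{r/8}\le2n^{-15/16}.$$
Both final bounds also hold for $k=0$. Indeed, each of the two affected cosh terms changes by at most its own value, which is at most $(nrG)^\alpha$, and $\alpha\le1/2$.

For all these indices, $2\le s_k\le C\log n$, so $s_k|\Delta u_k|\le1/2$. Taylor's theorem gives
$$\Delta(u_k^{s_k})\le s_ku_k^{s_k-1}\Delta u_k+s_k^2(\Delta u_k)^2.$$
The expectations of the last terms sum to $O(n^{-19/16}\log^3n)=o(1/n)$, uniformly in $r$ and in the state.

*Step 3: summation.* For $s\ge1$ and $u\ge0$, considering $u\ge1/8$ and $u<1/8$ separately gives
$$su^{s-1}\big(\tfrac1{16}-u\big)\le-\tfrac12u^s+\tfrac12s8^{-s}.$$
The exponents $s_k$ with $k\ge1$ are distinct positive integers, and $s_0\ge2$. Hence $\frac12\sum_ks_k8^{-s_k}<1/5$. Combining this with (4) and Step 2,
$$\mathbb E\Delta\Psi_r\le\frac{\gamma_1}n\Big(-\frac{\Psi_r}2+\frac{G^r}4\Big).$$
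Since $G^r\le\Psi_r+G_*^r$, the lemma holds with $c_*=\gamma_1/4$. ∎

Iterating the lemma yields, for every $t$,
$$\mathbb E_x\Psi_r(X_t)\le G_*^r+\Psi_r(x).\tag{5}$$

Let $r_n$ be the power of two in $(\frac14\log n,\frac12\log n]$, and define the convex set
$$\mathcal G(R)=\{x\in\mathcal Z:\Psi_{r_n}(x)\le R^{r_n}\}.$$
By (P2), every state in $\mathcal G(R)$ satisfies
$$M_1\le R,\qquad M_4\le(4R)^4,\qquad e^{\|x\|_\infty}\le e^4R\log n.\tag{6}$$
By (5), (P1) and Markov's inequality, the chain started at $0$ satisfies
$$\Pr[X_t\notin\mathcal G(Ce^s)]\le n^{-s/4}\qquad\text{for all }s,t\ge0.\tag{7}$$

### B.3 The Extreme Ratings

**Proof of Theorem 4.1.** The upper bound follows from (6) and (7).

For the lower bound, consider the $k=\lfloor c_0\log n\rfloor$ consecutive blocks of $n$ games ending at time $t$. The constant $c_0\le1$ is chosen below. Call a player *moderate* if its rating has absolute value at most $K_1$. By (6) and (7), there is a constant $K_1$ such that, with probability at least $1-kn^{-2}$, at least $3n/4$ players are moderate at the start of every block.

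Let $U_0$ be the set of moderate players at the start of the first block. A player of $U_{s-1}$ belongs to $U_s$ if the following conditions hold in block $s$:

- It plays exactly one game, and wins it.
- Its opponent was moderate at the start of the block, and plays no other game in the block.

Condition on the history before block $s$, and suppose that at least $3n/4$ players are moderate. Summing over the position of the game and over the opponent, each player of $U_{s-1}$ enters $U_s$ with probability at least
$$n\cdot\frac n2\cdot\frac2{n(n-1)}\cdot p\,(1-4/n)^{n-1}\ge pe^{-5}=:c_1.$$

Changing one game changes $|U_s|$ by at most $8$. Indeed, a player who loses its place is either one of the at most four players involved, or was the only opponent of one of them. By McDiarmid's inequality, if $|U_{s-1}|\ge n^{3/4}$, then $|U_s|\ge c_1|U_{s-1}|/2$ except with probability $e^{-c\sqrt n}$. Choose $c_0$ so that $\frac34(c_1/2)^k\ge n^{-1/4}$. Then $U_k$ is nonempty with probability at least $1-1/(2n)$.

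The rating of a player in $U_k$ starts at or above $-K_1$ and never decreases during these blocks. When it has rating $x$ and beats an opponent with rating $y\ge-K_1$,
$$e^{x'}\ge e^x\big(1+\eta\sigma(y-x)\big)\ge e^x+\tfrac\eta2\min(e^x,e^y)\ge e^x+\tfrac\eta2e^{-K_1}.$$
Its final rating is therefore at least $\log k-C\ge\log\log n-C$. Exchanging wins and losses gives the bound on the minimum. ∎

### B.4 Properties of Perturbations

Fix the games and their outcomes, and let $J_t$ be the Jacobian of the map $X_0\mapsto X_t$. For a vector $v$, write $v(t)=J_tv$. A game between $i$ and $j$ acts by
$$v_i'=(1-\omega)v_i+\omega v_j,\qquad v_j'=(1-\omega)v_j+\omega v_i,\qquad\omega=\eta\sigma'(x_i-x_j),$$
where $\sigma'$ is the derivative of $\sigma$. These maps are doubly stochastic. They preserve $\mathcal Z$, and increase neither $\|v\|$ nor $\|v\|_\infty$. Since $e^{-|z|}/4\le\sigma'(z)\le\min(1/4,e^{-|z|})$,
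$$\frac\eta{4W_iW_j}\le\omega\le\eta\min\Big(\frac14,\frac{W_j}{W_i}\Big).\tag{8}$$

Let $A=\sum_iv_i^2$ and $B=\sum_iv_i^2W_i$. For a parameter $\Lambda\ge1$, define
$$K=\frac{81\Lambda^3}{\eta\gamma},\qquad D=KA+B,\qquad D_i=v_i^2(K+W_i)+\frac{4K}nD.$$

**Lemma B.4.** *Let $v\in\mathcal Z$. At every state, $\mathbb E\Delta D\le2D/n$. If $M_1\le\Lambda$, then*
$$\mathbb E\Delta D\le-\frac D{nK},\qquad\mathbb E\Delta D_i\le-\frac{D_i}{2nK}.$$

*Proof.* We may assume $v\ne0$. A game decreases $A$ by $2\omega(1-\omega)(v_i-v_j)^2\ge\omega(v_i-v_j)^2$. Let $\tilde v$ be the mean of the $v_i$ with weights $1/W_i$. By (8),
$$\mathbb E\Delta A\le-\frac\eta{4n^2}\sum_{i,j}\frac{(v_i-v_j)^2}{W_iW_j}=-\frac\eta{2n^2}\Big(\sum_j\frac1{W_j}\Big)\sum_i\frac{(v_i-\tilde v)^2}{W_i}.$$
We have $\sum_j1/W_j\ge n/M_1$. As $v\in\mathcal Z$, we also have $A=\sum_iv_i(v_i-\tilde v)$. By Cauchy–Schwarz, the last sum in the display is at least $A^2/B$. Thus
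$$\mathbb E\Delta A\le-\frac\eta{4nM_1}\frac{A^2}B.\tag{9}$$

By convexity, $(v_i')^2\le(1-\omega)v_i^2+\omega v_j^2$. Using (8) and $W_i'\le e^\eta W_i$, we get
$$(v_i')^2W_i'\le v_i^2W_i'+v_j^2\min(W_i/10,\,W_j/3).\tag{10}$$
The second option in the minimum, together with $\Delta W_i\le\kappa W_i$, gives $\mathbb E\Delta B\le2B/n$. This proves the first claim. The first option, together with (1), gives
$$\mathbb E\Delta B\le\tfrac2n(-\gamma B+4M_1A).\tag{11}$$

Suppose that $M_1\le\Lambda$. By the AM–GM inequality, $\frac{K\eta A^2}{4\Lambda B}+\gamma B\ge9\Lambda A$. Hence (9) and (11) yield
$$n\,\mathbb E\Delta D\le-\Lambda A-\gamma B\le-D/K.$$

For a single coordinate, put $y=v_i^2$ and $z=v_i^2W_i$, reading $y^2/z$ as $0$ if $v_i=0$. The average of $1/W_j$ over $j\ne i$ is at least $1/(2M_1)$. So (8), (10) and (1) give
$$\mathbb E\Delta y\le-\frac\eta{4nM_1}\frac{y^2}z+\frac{2A}{n^2},\qquad\mathbb E\Delta z\le\frac2n(-\gamma z+4M_1y)+\frac{2B}{n^2}.$$
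The same AM–GM step shows that
$$\mathbb E\Delta(Ky+z)\le-\frac{Ky+z}{nK}+\frac{2D}{n^2}.$$
Adding $\frac{4K}n\mathbb E\Delta D\le-4D/n^2$ proves the last claim. ∎

The next lemma accounts for the times at which $M_1$ is large.

**Lemma B.5.** *For all $x,v\in\mathcal Z$ and $t\ge0$,*
$$\mathbb E_x\|v(t)\|^2\le C\,M_4(x)\Big(\sum_iv_i^2e^{|x_i|}\Big)e^{-ct/n}.$$

*Proof.* Assume $v\ne0$. Let $\Lambda\ge2G_*$, $H=\Psi_4+\Lambda^4$, $\beta=c_*/32$ and $Z=D^\beta H^{1-\beta}$. Since $Z$ is concave in $(D,H)$,
$$\frac{\mathbb E\Delta Z}Z\le\beta\,\frac{\mathbb E\Delta D}D+(1-\beta)\frac{\mathbb E\Delta H}H.$$

If $\Psi_4>\Lambda^4$, Lemma B.3 gives $\mathbb E\Delta H\le-c_*H/(4n)$. The right-hand side is then at most $(2\beta-c_*/8)/n=-c_*/(16n)$.

If $\Psi_4\le\Lambda^4$, then $M_1\le\Lambda$ by (P2). By Lemmas B.3 and B.4, the right-hand side is at most
$$\frac1n\Big(-\frac\beta K+\frac{G_*^4}{\Lambda^4}\Big).$$
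Because $K$ is proportional to $\Lambda^3$, this is at most $-\beta/(2Kn)$ for a large constant $\Lambda$.

Therefore $\mathbb EZ_t\le e^{-ct/n}Z_0$. Since $A$ never increases, $A_t\le A_0^{1-\beta}A_t^\beta\le A_0^{1-\beta}Z_t$. Finally, $A_0^{1-\beta}Z_0\le D_0H_0\le CB_0M_4(x)$ by (P1). ∎

### B.5 The Convergence of the Ratings

**Proof of Theorem 4.2.** Run two copies from $x$ and $y$ on the same games. Their difference is the integral of $J_t(x-y)$ over starting points on the segment from $y$ to $x$. On this segment, both $W_i$ and $|x_i-y_i|$ are at most $e^{|x_i|}+e^{|y_i|}$. Lemma B.5, Jensen's inequality and the power mean inequality give
$$\mathbb E\|X_t-Y_t\|^2\le Cn\big(M_8(x)+M_8(y)\big)e^{-ct/n}.\tag{12}$$

The chain is Feller, and its laws starting from $0$ are tight by (5). Any weak limit point $\pi$ of their Cesàro averages is therefore stationary. By lower semicontinuity,
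$$\mathbb E_\pi\Psi_r\le C^r\qquad\text{for powers of two }r\le\tfrac12\log n.\tag{13}$$
By (12), copies from any two starting points merge in probability, so $\pi$ is unique. Integrate (12) over $y\sim\pi$, and use $\mathbb E_\pi M_8\le C$, which follows from (13) and (P2). ∎

### B.6 The Ranking Guarantee

Fix a player $i$, and let $\mathcal K$ be the transition operator. Define
$$\varphi(x)=\sum_{t\ge0}\big(\mathbb E_xX_t^i-\mathbb E_0X_t^i\big),\qquad\partial_v\varphi(x)=\sum_{t\ge0}\mathbb E_xv_i(t).$$
Lemma B.5 implies
$$\mathbb E_x|v_i(t)|\le C\|v\|e^{3\|x\|_\infty}e^{-ct/n},\qquad\text{so}\qquad|\partial_v\varphi(x)|\le Cn\|v\|e^{3\|x\|_\infty}.\tag{14}$$
Both series thus converge locally uniformly on $\mathcal Z$, and $\varphi(x+v)-\varphi(x)=\int_0^1\partial_v\varphi(x+sv)\,ds$. Telescoping gives the Poisson equation
$$\varphi(x)-\mathcal K\varphi(x)=x_i-\mu_i.\tag{15}$$

**Lemma B.6.** *Fix a constant $R$. For $x\in\mathcal G(R)$, $v\in\mathcal Z$ and $l\ne i$,*
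$$|\partial_v\varphi(x)|\le Cn\Big(v_i^2W_i+\frac1n\sum_jv_j^2W_j\Big)^{1/2},\tag{16}$$
$$\frac n5\le\partial_{b_{il}}\varphi(x)\le Cn(1+|x_i|).\tag{17}$$

*Proof.* By (5) with $r=r_n$ and a union bound, there is a constant $\Lambda$ such that $M_1(X_t)\le\Lambda$ for all $t\le n^2$, except with probability $n^{-10}$. Apply Lemma B.4 to $D_i$, multiplied by the indicator that $M_1\le\Lambda$ at all earlier times. For $t\le n^2$, this gives
$$\mathbb E_x|v_i(t)|\le Ce^{-ct/n}\big(v_i^2W_i+B/n\big)^{1/2}+n^{-10}\|v\|.\tag{18}$$
By (14) and (6), the times $t>n^2$ contribute at most $n^{-8}\|v\|$ in total. Since $\|v\|\le\sqrt B$, summing over $t$ proves (16).

For $v=b_{il}$, we have $|v_i(t)|\le1$, and $B/n\le1$ by (6). The upper bound in (17) follows from (18) and
$$\sum_{t\ge0}\min\big(1,Ce^{|x_i|/2-ct/n}\big)\le Cn(1+|x_i|).$$

For the lower bound, write $v_i(t)=(J_te_i)_i-(J_te_l)_i$. The first term is nonnegative, and equals $1$ if $i$ has not yet played. Its expectation is therefore at least $(1-2/n)^t$.

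The vector $J_te_l$ is a probability vector. In one step, its $i$-th entry increases in expectation by at most $\frac2n\cdot\frac\eta4\cdot\frac1{n-1}\le n^{-2}$. Hence $\mathbb E(J_te_l)_i\le t/n^2$.

The times $t\le n\log^2n$ thus contribute at least $n/4-\log^4n$. By (14) and (6), the remaining times contribute at most $1$ in absolute value. ∎

**Proof of Theorem 4.3, part 1.** Exchange the labels $i$ and $j$ in the matrix of win probabilities. Let $\widetilde{\mathcal K}$ and $\tilde\pi$ be the resulting transition operator and stationary law. Since matchmaking is uniform and stationary laws are unique, $\mathbb E_{\tilde\pi}X^i=\mu_j$.

The function $\varphi$ is $\tilde\pi$-integrable by (13) and (14). Integrating (15) against $\tilde\pi$ gives
$$\mu_i-\mu_j=\mathbb E_{\tilde\pi}\big[(\mathcal K-\widetilde{\mathcal K})\varphi\big].$$
Let $x^{k\succ l}$ be the state obtained from $x$ when $k$ beats $l$, and set
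$$I_{kl}=\mathbb E_{\tilde\pi}\big[\varphi(X^{k\succ l})-\varphi(X^{l\succ k})\big].$$
The two chains differ only in the outcome probabilities of games involving $i$ or $j$. Therefore
$$\mu_i-\mu_j=\frac2{n(n-1)}\Big[\sum_{l\ne i,j}(p_{il}-p_{jl})(I_{il}-I_{jl})+(2p_{ij}-1)I_{ij}\Big].\tag{19}$$

To estimate $I_{kl}$, note that $x^{k\succ l}-x^{l\succ k}=\eta b_{kl}$. By (13), we can choose a constant $R$ with $\tilde\pi(\mathcal G(R)^c)\le n^{-4}$. By (13) and (P2), $\mathbb E_{\tilde\pi}e^{6\|X\|_\infty}\le C\log^6n$. Thus, by (14) and Cauchy–Schwarz, states outside $\mathcal G(R)$ contribute $o(1)$ to each $I_{kl}$.

For $x\in\mathcal G(R)$, the segment between the two outcomes lies in $\mathcal G(2R)$ by (P3), so Lemma B.6 applies. Moreover, stationarity and (1) give $\mathbb E_{\tilde\pi}W_i\le3\mathbb E_{\tilde\pi}M_1/\gamma\le C$. We conclude that
$$cn\le I_{il}\le Cn\quad(l\ne i),\qquad|I_{jl}|\le C\sqrt{n\log n}\quad(l\ne i,j).$$

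Hence each of $I_{il}-I_{jl}$ and $I_{ij}$ in (19) lies in $[cn,Cn]$. Their coefficients are nonnegative because $i$ dominates $j$, and they sum to $(n-1)(\tau_i-\tau_j)$. ∎

**Proof of Theorem 4.3, part 2.** Write $L=\log n$ and $\ell=\log\log n$. By (7) and a union bound, there is a constant $R$ such that $X_0,\dots,X_T$ all lie in $\mathcal G(R)$ with probability at least $1-n^{-a}/2$. We stop all processes below at the first exit from $\mathcal G(R)$.

By (15) and $\varphi(0)=0$,
$$T(\bar X_T^i-\mu_i)=-\varphi(X_T)+\sum_{t<T}\xi_t,\qquad\xi_t=\varphi(X_{t+1})-\mathcal K\varphi(X_t).\tag{20}$$
The $\xi_t$ are martingale differences. Integrating (16) along the segment from $0$ to $X_T$, and using (6), gives $|\varphi(X_T)|\le Cn\ell\sqrt L$.

By Lemma B.6 and (P3), a game involving $i$ changes $\varphi$ by at most $Cn(1+|X_t^i|)$. A game between two other players $k,l$ changes it by at most $C\sqrt{n(W_k+W_l)}$. With $V_t=1+(X_t^i)^2$, it follows that
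$$|\xi_t|\le Cn\ell,\qquad\mathbb E[\xi_t^2\mid X_t]\le CnV_t.\tag{21}$$

It remains to bound $\sum_tV_t$. Let $h=|x_i|^3$. As in Lemma B.1,
$$\mathbb E[\operatorname{sgn}(x_i)\Delta x_i\mid i\text{ plays }j]\le\eta(W_j/W_i-p)\qquad(x_i\ne0).$$
The second derivative of $|x|^3$ is $6|x|$, and $x^2e^{-|x|}$ is bounded. Taylor's theorem and (6) therefore give, on $\mathcal G(R)$,
$$\mathbb E\Delta h\le\frac{C-2cV_t}n,\qquad|\Delta h|\le C\ell^2,\qquad\mathbb E(\Delta h)^2\le\frac{C\ell^2V_t}n.$$

Let $\theta$ be a sufficiently small constant multiple of $1/\ell^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\theta\Delta h}\le e^{\theta(C-cV_t)/n}$. Hence
$$\exp\Big(\theta|X_t^i|^3+\frac\theta n\sum_{s<t}(cV_s-C)\Big)$$
is a supermartingale started at $1$. By Markov's inequality, except with probability $n^{-a-2}$,
$$\sum_{t<T}V_t\le C(T+nL\ell^2)\le CT.$$

By (21) and Freedman's inequality, except with further probability $2n^{-a-2}$,
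$$\Big|\sum_{t<T}\xi_t\Big|\le C\big(\sqrt{nTL}+n\ell L\big)\le C\sqrt{nTL}.$$
Both displays use $T\ge nL\ell^2$. Substituting into (20) and taking a union bound over $i$ proves part 2. The final assertion of the theorem follows by combining the two parts. ∎
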